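# Near-Tight Sample Complexity of Randomized SGDA with Arbitrary Bounded-Step Schedules under the NC-PŁ Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Randomized Stochastic Gradient Descent Ascent (RSGDA) can gain by adapting its update probability, step sizes and batch sizes. The setting is $L_1$-smooth nonconvex-PŁ minimax optimization with condition number $\kappa$, initial gap $\Delta$, and unbiased gradient estimators of variance at most $\sigma^2$. We construct one high-dimensional problem on which every schedule of plain descent and ascent steps, with step sizes in $[0,1/L_1]$, needs $\tilde\Omega(\kappa^3L_1\Delta\sigma^2\epsilon^{-4})$ samples to reach an $\epsilon$-stationary point. The schedule may know the objective and all future samples. The bound requires $\kappa$ and $L_1\Delta/\epsilon^2$ to exceed polylogarithmic thresholds. For small $\epsilon$, RSGDA with a constant probability and one reduction of its step sizes matches it up to logarithmic factors.

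## 1 Introduction

Generative adversarial networks (Goodfellow et al. 2014) and robust classifiers (Sinha et al. 2018) are trained by letting two players optimize one objective in opposite directions. We study the resulting problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y),\tag{1}$$

where only stochastic gradients of $F$ are available. The function $F$ may be nonconvex in $x$ and satisfies the Polyak–Łojasiewicz inequality in $y$ (the NC-PŁ condition). Its primal function is $\phi(x):=\max_yF(x,y)$.

The simplest methods for (1) all use the same two moves: a stochastic descent step in $x$ and a stochastic ascent step in $y$. SGDA alternates them. Epoch SGDA (ESGDA) takes several ascent steps per descent step, and SGDmax ascends until the inner problem is nearly solved. RSGDA (Sebbouh, Cuturi, and Peyré 2022) descends with probability $p$ and ascends otherwise.

Liu et al. (2023) analyzed RSGDA under the NC-PŁ condition and proposed AdaRSGDA, which lowers $p$ during the run. They closed by asking for tighter complexity bounds and for a more efficient adaptive RSGDA. Both requests lead to one question: *how fast can these two moves be when they are scheduled in the best possible way?*

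Existing results leave this open. The closest is due to Ha (2026), who proved that SGDA with a fixed step-size ratio and predetermined nonincreasing step sizes has stochastic complexity $\Theta(\kappa^4\epsilon^{-4})$. It has two limitations for our question. First, it does not cover a varying $p$, a varying ratio, or any rule that reacts to observed gradients. Second, it concerns the average of $\|\nabla\phi\|^2$ over the whole run, so it does not exclude good individual iterates.

Oracle lower bounds do apply to adaptive rules. They cannot go beyond $\kappa^2\epsilon^{-4}$, however, because Smoothed-AGDA attains that order by adding a proximal term (Yang et al. 2022). It was therefore conceivable that a good schedule could replace the proximal term.

We show that the best schedule has exponent three in $\kappa$. Our contributions are the following.

- We prove a lower bound $\tilde\Omega(\kappa^3L_1\Delta\sigma^2\epsilon^{-4})$ for all schedules with scalar step sizes in $[0,1/L_1]$, provided $\kappa$ and $L_1\Delta/\epsilon^2$ exceed polylogarithmic thresholds. One instance defeats all schedules simultaneously, at every iterate and every average of iterates. This is the main result.
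- We show that two-stage RSGDA needs $O(\kappa^3L_1\Delta\sigma^2\epsilon^{-4})$ samples when $\epsilon^2\le\min\{L_1\Delta/\kappa,\kappa\sigma^2\}$.
- Where both results apply, every constant $p\in[1/\kappa,1/2]$ is worst-case optimal up to logarithms.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states and explains the results. All proofs are in the appendix.

## 2 Related work

**PŁ condition in minimax optimization.** Nouiehed et al. (2019) showed that $\phi$ is smooth and analyzed multi-step descent ascent. Yang et al. (2022) obtained leading stochastic terms $\kappa^4\epsilon^{-4}$ for alternating SGDA and $\kappa^2\epsilon^{-4}$ for Smoothed-AGDA. Liu et al. (2023) adapted their Lyapunov function to RSGDA. Besides the bound above, Ha (2026) showed that a fixed ratio $o(\kappa^2)$ can prevent convergence. With exact gradients, Pan and Li (2026) proved the oracle lower bound $\Omega(\kappa\epsilon^{-2})$. Their construction, like that of Yue, Fang, and Lin (2023) for PŁ minimization, hides information behind a chain of about $\kappa$ coordinates. Ours does too.

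**Other lower bounds and schedules.** For stochastic nonconvex–strongly concave problems, see the oracle bounds of Zhou (2026) and Zhang, Wu, and Yang (2026). In other settings, step-size schedules alone can improve convergence exponents (Altschuler and Parrilo 2025; Wu et al. 2026), so bounds for fixed schedules need not carry over to general ones.

We borrow several devices. We use the chain of Carmon et al. (2020) and its random masking by Arjevani et al. (2023). Sending noise into unused coordinates and trapping it at flat points appears in Drori and Shamir (2020) and Ha (2026). Our upper bound uses the Moreau envelope as in Davis and Drusvyatskiy (2019) and Lin, Jin, and Jordan (2020).

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\operatorname{prog}(c)$ for the index of the last nonzero entry of a vector $c$, with $\operatorname{prog}(0)=0$. The letter $C$ denotes absolute constants that may change from line to line.

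### 3.2 Optimality

Stackelberg-type stationarity asks that $\nabla\phi(x)$ be small, and Nash-type stationarity asks that $\nabla F(x,y)$ be small. Up to constants, Liu et al. (2023) measure both by

$$h(x,y):=\|\nabla\phi(x)\|^2+\|\nabla_xF(x,y)\|^2+\kappa^2\|\nabla_yF(x,y)\|^2 .$$

Our upper bound controls $h$. Our lower bound holds for each notion separately.

### 3.3 Assumptions

**Assumption 1 (Smoothness).** $F$ is $L_1$-smooth.

**Assumption 2 (Sampling rule).** Samples $z_1,z_2,\dots$ are independent and identically distributed. A measurable estimator $g=(g_x,g_y)$ satisfies, for all $(x,y)$,

$$\mathbb E_z\,g(x,y;z)=\nabla F(x,y),\qquad \mathbb E_z\|g(x,y;z)-\nabla F(x,y)\|^2\le\sigma^2 .$$

As in Yang et al. (2022) and Ha (2026), $g(\cdot\,;z)$ need not be continuous or be the gradient of a sample loss.

**Assumption 3 (PŁ condition in $y$).** For each $x$, the maximum of $F(x,\cdot)$ is attained, and $\|\nabla_yF(x,y)\|^2\ge2\mu[\phi(x)-F(x,y)]$ for all $y$. We put $\kappa:=L_1/\mu$ and take $\kappa\ge3$.

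**Assumption 4 (Initialization).** $\phi(x_0)-\inf\phi\le\Delta$ and $\phi(x_0)-F(x_0,y_0)\le\Delta$.

### 3.4 SGDA and its variants

**Definition 1.** A *schedule with budget $N$* is a sequence of at most $N$ updates

$$x_{k+1}=x_k-\frac{\alpha_k}{|I_k|}\sum_{i\in I_k}g_x(x_k,y_k;z_i),\qquad y_{k+1}=y_k+\frac{\eta_k}{|I'_k|}\sum_{i\in I'_k}g_y(x_k,y_k;z_i).$$

Here $\alpha_k,\eta_k\in[0,1/L_1]$, the batches $I_k,I'_k$ are nonempty intervals in $\{1,\dots,N\}$, and the batches $I'_k$ with $\eta_k>0$ are pairwise disjoint.

A player stays still when its step size is zero. Subject to the step-size cap, the definition covers simultaneous and alternating SGDA, ESGDA, RSGDA, AdaRSGDA, and SGDmax with a stochastic ascent loop. It also covers normalized, clipped and scalar AdaGrad steps. It excludes momentum, proximal terms and coordinatewise preconditioning.

> **Algorithm 1: Two-stage RSGDA**
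>
> **Inputs:** $(x_0,y_0)$, probability $p$, and $(\alpha^{(i)},\eta^{(i)},N^{(i)})$ for $i=1,2$.
>
> For $i=1,2$, draw $K_i$ uniformly from $\{0,\dots,N^{(i)}-1\}$ and repeat $K_i$ times:
>
> - Draw a fresh sample $z$.
> - With probability $p$, set $x\leftarrow x-\alpha^{(i)}g_x(x,y;z)$. Otherwise set $y\leftarrow y+\eta^{(i)}g_y(x,y;z)$.
>
> **Output:** the last iterate.

## 4 Sample complexity of RSGDA

### 4.1 Motivation

Write $S=\sum_k\alpha_k$ for the *descent time* and $T=\sum_k\eta_k$ for the *ascent time*, and take $L_1=1$. Crossing a slope of steepness $\epsilon$ and height $\Delta$ requires $S\approx\Delta/\epsilon^2$. The usual analysis takes $T\approx\kappa^2S$ and $\eta\approx\epsilon^2/(\kappa^2\sigma^2)$, which gives the factor $\kappa^4$.

Section 4.2 shows that so small an $\eta$ is needed only at the end of the run. One might hope to save more by choosing favorable moments for bursts of descent steps. Section 4.3 shows that this saves at most logarithmic factors.

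### 4.2 Convergence under the NC-PŁ condition

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $\epsilon>0$ and $p\in[1/\kappa,1/2]$. Set*

$$\eta^{(i)}=\frac1{L_1}\min\Big\{1,\frac{\epsilon^2}{\kappa^i\sigma^2}\Big\},\quad \alpha^{(i)}=\frac{(1-p)\eta^{(i)}}{64\kappa^2p},\quad N^{(1)}=\Big\lceil\frac{\Delta}{p\alpha^{(1)}\epsilon^2}\Big\rceil,\quad N^{(2)}=\Big\lfloor\frac1{64L_1p\alpha^{(2)}}\Big\rfloor .$$

*The output of Algorithm 1 satisfies $\mathbb E\,h\le C\epsilon^2$, and the number of samples is*

$$O\Big(\frac{\kappa^3L_1\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^2L_1\Delta+\kappa^4\sigma^2}{\epsilon^2}+\kappa^2\Big).$$

*Remarks.* The first stage makes $\phi$ nearly equal to its Moreau envelope at the current point. The second stage then needs only constant descent time. During the first stage, $\|\nabla\phi\|^2$ may be of order $\kappa\epsilon^2$, so the theorem is consistent with Ha's bound on the average over the run.

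### 4.3 Lower bound for all schedules

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$ be an integer and $\lambda:=\log(\kappa N)$. Suppose that*

$$\kappa\ge C_0\lambda^8,\qquad \frac{L_1\Delta}{\epsilon^2}\ge C_0\lambda^4,\qquad N\le\frac{\kappa^3L_1\Delta\sigma^2}{C_0\lambda^{25}\epsilon^4}.$$

*Then there is a finite-dimensional instance satisfying Assumptions 1–4 on which the following holds with probability at least $0.98$ over $z_1,\dots,z_N$. For every schedule with budget $N$, every $x$ in the convex hull of its iterates $x_k$, and every $y$,*

$$\|\nabla\phi(x)\|\ge2\epsilon\qquad\text{and}\qquad\|\nabla_xF(x,y)\|\ge2\epsilon .$$

*Remarks.* The event does not depend on the schedule, so the schedule may be chosen after seeing $F$ and all the samples. To allow step sizes up to $B/L_1$, apply the theorem with $L_1/B$ and $\kappa/B$. This costs a factor $B^4$. The dimension is at least exponential in $N$, and we have not optimized the powers of $\lambda$.

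We outline the proof, ignoring logarithms. The minimizer has a slope coordinate and many auxiliary coordinates $u$. The maximizer can push these in only one direction. A staircase potential converts $\|u\|^2$ into an increase of $\phi$, of which descent steps can undo only a fixed fraction.

The push comes from *pulses*, which are blocks of $y$-variables. A pulse of amplitude $R$ contributes a vector of norm about $R$ to $\nabla_xF$. When $u$ pushes back, the pulse moves to unused coordinates. After a few such moves, it creates new pulses of amplitudes $R$ and $2R$. To stop it earlier, the schedule must traverse a masked chain, which costs $\kappa^3\sigma^2/R^2$ samples.

We find a family of pulses, at least one of which is active at every step. If pulse $v$ is active for descent time $S_v$, then

$$\|u\|^2\gtrsim\sum_vR_v^2S_v^2,\qquad \sum_vR_v^{-2}\lesssim\frac N{\kappa^3\sigma^2}$$

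for the largest budget $N$ allowed by the theorem. By Cauchy–Schwarz, $\|u\|^2\gtrsim\kappa^3\sigma^2S^2/N$. At $S=\Delta/\epsilon^2$, this loss cancels the gain $\Delta$ from the slope.

The main difficulty is to make pulses survive every schedule while $F$ satisfies the PŁ inequality at every point, including points that no schedule visits.

### 4.4 Selection of $p$

A *rule* selects a schedule and an output $\hat x$ in the convex hull of its iterates. It may use any information about the instance and the samples.

**Corollary 1.** *Let $N_*:=\kappa^3L_1\Delta\sigma^2\epsilon^{-4}$ and $\lambda_*:=\log(\kappa N_*)$. Suppose $\epsilon^2\le\min\{L_1\Delta/\kappa,\kappa\sigma^2\}$ and $\kappa\ge C_0\lambda_*^8$. The least budget with which some rule guarantees $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon^2$ under Assumptions 1–4 lies between $N_*/(C_0\lambda_*^{25})$ and $CN_*$. Algorithm 1 attains the upper bound for every constant $p\in[1/\kappa,1/2]$.*

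Adapting $p$ may still help on particular problems, as the experiments of Liu et al. (2023) suggest. It cannot improve the worst-case exponent of $\kappa$ or of $\epsilon$.

## 5 Conclusion

In the range of Corollary 1, plain stochastic descent ascent with step sizes at most $1/L_1$ has sample complexity $\tilde\Theta(\kappa^3L_1\Delta\sigma^2\epsilon^{-4})$ under its best schedule. Reaching the $\kappa^2$ dependence of Smoothed-AGDA requires leaving this class of updates. We have not determined the best schedule for exact gradients, for smooth sample losses, or in fixed dimension.

## References

- Altschuler, J. M.; and Parrilo, P. A. 2025. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*.
- Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* arXiv:1912.02365.
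- Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- Drori, Y.; and Shamir, O. 2020. The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Goodfellow, I.; et al. 2014. Generative adversarial nets. *NeurIPS*.
- Ha, J. 2026. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
- Karimi, H.; Nutini, J.; and Schmidt, M. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- Lin, T.; Jin, C.; and Jordan, M. 2020. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
- Liu, Z.; Li, Z.; Yuan, X.; and Yao, Y. 2023. Convergence analysis of randomized SGDA under NC-PŁ condition for stochastic minimax optimization problems. arXiv:2307.13880.
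- Nouiehed, M.; Sanjabi, M.; Huang, T.; Lee, J. D.; and Razaviyayn, M. 2019. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
- Pan, S.; and Li, J. 2026. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- Sebbouh, O.; Cuturi, M.; and Peyré, G. 2022. Randomized stochastic gradient descent ascent. *AISTATS*.
- Sinha, A.; Namkoong, H.; and Duchi, J. 2018. Certifying some distributional robustness with principled adversarial training. *ICLR*.
- Wu, Y.; Zheng, W.; Cai, Y.; and Luo, H. 2026. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
- Yang, J.; Orvieto, A.; Lucchi, A.; and He, N. 2022. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*. arXiv:2112.05604.
- Yue, P.; Fang, C.; and Lin, Z. 2023. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
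- Zhang, S.; Wu, Q.; and Yang, J. 2026. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Zhou, Q. 2026. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## Appendix A. Proofs in Section 4

### A.1 Proofs in Section 4.2

**Lemma 1** (Nouiehed et al. 2019; Karimi et al. 2016). *Under Assumptions 1 and 3, $\phi$ is $2\kappa L_1$-smooth, and $\nabla\phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$ of $F(x,\cdot)$. Moreover, $\phi(x)-F(x,y)\ge\frac\mu2\operatorname{dist}(y,\arg\max F(x,\cdot))^2$.*

**Proof of Theorem 1.** Rescale $F$ so that $L_1=1$. Write $F_x,F_y$ for the partial gradients, and define

$$G:=\phi-F,\qquad \hat\phi(x):=\min_{x'}\{\phi(x')+\|x'-x\|^2\},\qquad D:=\phi-\hat\phi .$$

We omit stage superscripts and put $\bar\alpha:=p\alpha$. Then $(1-p)\eta=64\kappa^2\bar\alpha$ and $\alpha\le\eta/(64\kappa)$. A superscript $+$ denotes the value after one step.

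*Step 1: Basic estimates.* Lemma 1 gives $\|F_x-\nabla\phi\|^2\le2\kappa G\le\kappa^2\|F_y\|^2$ and $D\ge\|\nabla\phi\|^2/(8\kappa)$. Hence $\|F_x\|^2\le16\kappa(D+G)$. By smoothness, an ascent step satisfies

$$\mathbb EG^+\le G-\tfrac\eta2\|F_y\|^2+\tfrac12\eta^2\sigma^2\le G-\tfrac\eta\kappa G+\tfrac12\eta^2\sigma^2.\tag{2}$$

*Step 2: The first stage.* Let $x'$ attain the minimum defining $\hat\phi(x)$. Then

$$\langle F_x,x'-x\rangle\le F(x',y)-F(x,y)+\tfrac12\|x'-x\|^2\le G-D .$$

Using $x'$ as a competitor after a descent step, we get

$$\mathbb E\hat\phi^+\le\hat\phi+2\alpha(G-D)+\alpha^2(\|F_x\|^2+\sigma^2)\le\hat\phi-\alpha D+3\alpha G+\alpha^2\sigma^2 .$$

Since $G$ is $3\kappa$-smooth in $x$, a descent step also satisfies

$$\mathbb EG^+\le G+\alpha\langle F_x-\nabla\phi,F_x\rangle+\tfrac32\kappa\alpha^2(\|F_x\|^2+\sigma^2)\le G+8\kappa\alpha(D+G)+2\kappa\alpha^2\sigma^2.\tag{3}$$

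Set $V:=\hat\phi+G/(16\kappa)$. Averaging over the choice of player yields

$$\mathbb EV^+\le V-\tfrac{\bar\alpha}2(D+G)+3\bar\alpha\kappa\eta\sigma^2 .$$

We have $V\ge\inf\phi$, and initially $V\le\inf\phi+2\Delta$. Summing over $N^{(1)}$ steps gives $\mathbb E(D+G)\le10\epsilon^2$ at the starting point $(x_{\rm s},y_{\rm s})$ of the second stage.

*Step 3: The second stage.* A descent step satisfies

$$\mathbb E\phi^+\le\phi-\tfrac\alpha2\big(\|\nabla\phi\|^2+\|F_x\|^2-\|F_x-\nabla\phi\|^2\big)+\kappa\alpha^2(\|F_x\|^2+\sigma^2).$$

Add the first bound in (3), use $\langle a,b\rangle\le\|a\|^2+\|b\|^2/4$, and average with (2). This gives

$$\mathbb E(\phi+G)^+\le\phi+G-\tfrac{\bar\alpha}8h+33\bar\alpha\epsilon^2 .$$

Consider a full run of $N^{(2)}$ steps, ending at $x_{\rm e}$. Put $\bar S:=\bar\alpha N^{(2)}\in[1/128,1/64]$. Let $\bar h$ be the average of $\mathbb Eh$ over these steps, which equals $\mathbb Eh$ at the output. Since $\phi(x_{\rm e})\ge\hat\phi(x_{\rm s})-\|x_{\rm e}-x_{\rm s}\|^2$,

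$$\bar S\bar h/8\le10\epsilon^2+\mathbb E\|x_{\rm e}-x_{\rm s}\|^2+33\bar S\epsilon^2 .$$

Splitting the displacement into its drift and a martingale gives

$$\mathbb E\|x_{\rm e}-x_{\rm s}\|^2\le2\bar S^2\bar h+2\bar S\alpha(\bar h+\sigma^2)\le\bar S\bar h/16+2\bar S\epsilon^2 .$$

Thus $\bar h\le C\epsilon^2$. The sample count is at most $N^{(1)}+N^{(2)}$, which has the stated order. ∎

### A.2 Proofs in Section 4.3

#### Parameters

Let $K$ and $C_q$ be large absolute constants. Define, in this order,

$$M=\lceil C_M\lambda\rceil,\quad \delta=\frac1{C_\delta M},\quad X=C_X\lambda M^2,\quad \nu=\frac1{10MX},\quad \Lambda=C_\Lambda X,$$

$$n=4\Big\lfloor\frac{\kappa\delta^2}{C_n\Lambda}\Big\rfloor,\quad R_0^2=\frac{C_RM\epsilon^4}{\nu\Delta},\quad R_l=2^lR_0,\quad J=\lceil\log_4N\rceil .$$

Each named constant is sufficiently large given the earlier ones, and $C_0$ is chosen last. Generic constants $C$ may depend on $K$, but not on the other named constants.

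Multiplying $F,g,L_1,\mu,\Delta,\sigma,\epsilon$ by a common factor and dividing the step sizes by it leaves the theorem unchanged. We therefore assume $L_1=\Lambda$. Since $\Lambda\asymp\lambda^3$, $n\asymp\kappa/\lambda^5$ and $R_0^2\asymp\lambda^5\epsilon^4/\Delta$, the hypotheses give

$$X\le n\le\kappa,\qquad\epsilon^2\le\Delta,\qquad780R_0^2\le n\Delta,\qquad400C_qN(J+1)^2R_0^2\le n^3\sigma^2.\tag{4}$$

#### Building blocks

**Lemma 2** (Carmon et al. 2020, Lemmas 2 and 3; constants from Arjevani et al. 2023, Lemma 2). *There is a $152$-smooth function $\Theta:\mathbb R^n\to\mathbb R$ such that $|\Theta|\le12n$, $\|\nabla\Theta\|_\infty\le23$, and $\operatorname{prog}(\nabla\Theta(c))\le\operatorname{prog}(c)+1$. Moreover, $\|\nabla\Theta(c)\|_\infty>1$ whenever some $|c_i|<1$.*

The bound on $|\Theta|$ holds because each of the $n$ summands in their function has absolute value less than $e\sqrt{2\pi e}<12$.

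Let $s(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le s'(t)\le\min\{3/2,\,6t_+,\,6\sqrt{s(t)}\}$. We use the following functions.

- **Chain.** Put $Q(c)=13+\Theta(nc)/n\in[1,25]$ and $\omega(c)=1-s\big(\frac2n\sum_is(n|c_i|)-1\big)$. Then $|\partial_i\omega|\le9/2$, and $\partial_i\omega=0$ when $c_i=0$. If $\operatorname{prog}(c)\le n/2$, then $\omega(c)=1$. If $\omega(c)>0$, then $\|\nabla Q(c)\|_\infty>1$.
- **Track.** Let $\mathbf e_0,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^{M+1}$. For $t\in[i,i+1]\subset[0,M]$, put $\mathbf e(t)=\cos\theta\,\mathbf e_i+\sin\theta\,\mathbf e_{i+1}$ with $\theta=\frac\pi2s(t-i)$. Extend $\mathbf e$ by constants outside $[0,M]$. Set
$$a(t)=e^{-\gamma(t)}\mathbf e(t),\qquad\gamma(t)=3s\Big(\frac{t+M}{3M}\Big)+4s\Big(\frac{t-M+1}4\Big)\in[0,7].$$
Then $\gamma'\ge0$ everywhere, $\gamma'\ge1/M$ on $[0,M]$, and $\gamma'\ge1$ on $[M,M+2]$.
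- **Amplitude.** Put $m(d)=\int_0^d\min\{2t_+,6(4-t)_+\}\,dt$. Then $m(d)=d_+^2$ for $d\le3$, and $m(d)\le\min\{d_+^2,12\}\le4|d|$.
- **Cutoffs.** Put $\chi(\rho)=1-s((|\rho|-1)/3)$ and $W(\rho)=s(K(\rho-1/8))$. Put $\operatorname{cl}(t)=\int_0^t\min\{1,(X+1-|t'|)_+\}\,dt'$. This is the identity on $[-X,X]$ and is bounded by $2X$.
- **Staircase.** Put $b(t)=\int_0^{t_+}t'\sin^2(\pi\log_2t')\,dt'$. It is $6$-smooth, $0\le b'(t)\le t_+$, and $b'$ vanishes at all integer powers of two. Since $b(2t)=4b(t)$, we have $b(t)\ge t_+^2/C$.
- **One-sided coupling.** Put $\Gamma(u,\zeta)=\frac12\|(\zeta-u)_+\|^2-\frac12(1+\frac1n)\|\zeta\|^2$, a regularized form of the classical augmented Lagrangian term for inequality constraints. It is $\frac1n$-strongly concave in $\zeta$, with $\nabla_\zeta\Gamma=-\min(u,\zeta)-\zeta/n$ entrywise. The function $\Gamma^*(u):=\max_\zeta\Gamma(u,\zeta)$ is nonnegative and vanishes for $u\ge0$.

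#### The objective

Take a complete binary tree of depth $N+1$. Each node represents a pulse. The root has *level* $0$. A node $v$ of level $l$ has scale $R_v=R_l$ and children $v_1,v_2$ of levels $l,l+1$. Its parent is denoted by $\bar v$.

Node $v$ contributes the coordinates $R_vu_v$ to $x$ and $R_v(t_v,r_v,c_v,\zeta_v)$ to $y$, where $u_v,\zeta_v\in\mathbb R^{M+1}$, $t_v,r_v\in\mathbb R$ and $c_v\in\mathbb R^n$. Define

$$A_v=s(t_{\bar v}-M),\qquad B_v=s(t_{\bar v}-M-1),\qquad\rho_v=\delta r_v,$$

$$d_v=A_v\chi(\rho_v)-\rho_v,\qquad\vartheta_v=s(4d_v-1)\,\omega(c_v).$$

At the root, set $A_v=B_v=1$ and $\vartheta_{\bar v}=0$. Next define

$$\pi_{v,i}=\operatorname{cl}\Big(u_{v,i}+\tfrac1n\big(\sqrt{1+\zeta_{v,i}^2}-1\big)\Big),\qquad P_v=\langle\pi_v,a(t_v)\rangle,$$

$$E_v=30d_v^2+30s(8d_v-1)Q(c_v)+(\vartheta_v+\vartheta_{\bar v})W(\rho_v),$$

$$f_v=\Gamma(u_v,\zeta_v)-B_vm(d_v)P_v-(d_v-2)_+^2-E_v/n .$$

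Here $t_v$ is the position of the pulse on its track. As $t_v$ crosses $[M,M+2]$, the two children are switched on. Increasing $\rho_v$ would switch the pulse off, but the barrier $W$ resists this while the chain of $v$ or of its parent is unfinished. The variables $\zeta_v$ serve only to preserve the PŁ inequality when $u_v$ has negative entries.

Add to $x$ a scalar $w$ and a vector $\xi\in\mathbb R^{2N}$, grouped into $N$ pairs. Add to $y$ a vector $\tau\in\mathbb R^{2N}$. Let $\psi(t)=1-t$ for $t\le1/2$ and $\psi(t)=\frac12(\frac32-t)_+^2$ otherwise. The objective is

$$F=(\Delta+H)\,\psi\Big(\frac{2\epsilon w}{\Delta+H}\Big)-\frac12\|(\xi-\tau)_+\|^2+\sum_vR_v^2f_v,\tag{5}$$

$$H=\nu\sum_{v,i}R_v^2\,b(u_{v,i})+\nu\sum_ib(\xi_i).$$

All variables start at zero.

For a normalized variable of node $v$, write $\tilde\partial=R_v^{-2}\partial$. A gradient step changes that variable by the step size times $\pm\tilde\partial F$. Put $\bar W_v=W(\rho_v)+W(\rho_{v_1})+4W(\rho_{v_2})\in[0,6]$ and

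$$\beta_v=60d_v+240s'(8d_v-1)Q(c_v)+4s'(4d_v-1)\omega(c_v)\bar W_v .$$

Terms for missing children are omitted. Differentiation gives

$$\tilde\partial_{c_v}F=-\tfrac1n\big[30s(8d_v-1)\nabla Q(c_v)+s(4d_v-1)\bar W_v\nabla\omega(c_v)\big],\tag{6}$$

$$\tilde\partial_{r_v}F=\delta\big(1-A_v\chi'(\rho_v)\big)\Big[B_vm'(d_v)P_v+2(d_v-2)_++\frac{\beta_v}n\Big]-\frac\delta n(\vartheta_v+\vartheta_{\bar v})W'(\rho_v),\tag{7}$$

$$\begin{aligned}\tilde\partial_{t_v}F={}&-B_vm(d_v)\langle\pi_v,a'(t_v)\rangle-\sum_{i=1,2}4^{i-1}s'(t_v-M-1)\,m(d_{v_i})P_{v_i}\\&-\sum_{i=1,2}4^{i-1}s'(t_v-M)\,\chi(\rho_{v_i})\Big[2(d_{v_i}-2)_++\frac{\beta_{v_i}}n\Big].\end{aligned}\tag{8}$$

In (8) we used $s'(t_v-M)B_{v_i}=0$.

**Lemma 3.** *The function (5) satisfies Assumptions 1, 3 and 4, and*

$$\phi=(\Delta+H)\,\psi\Big(\frac{2\epsilon w}{\Delta+H}\Big)+\sum_vR_v^2\,\Gamma^*(u_v).\tag{9}$$

**Proof.** *Step 1: Smoothness.* The vector $a(t)$ has at most two nonzero entries, so $P_v$ and its first two derivatives are $O(X)$. The gradients of $Q$ and $\omega$ are $O(\sqrt n)$ and are $O(n)$-Lipschitz. The factor $1/n$ offsets this. The function $d_v$ is nonlinear only where $|\rho_v|\le4$, and it is bounded there. Hence each $f_v$ is $CX$-smooth.

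Each $f_v$ involves only $v$, its parent and its grandparent, whose scales differ by a factor of at most $4$. Each node occurs in at most seven terms. Thus $\sum_vR_v^2f_v$ is $CX$-smooth in the actual coordinates.

Finally, $0\le\psi(t)-t\psi'(t)\le1$, $\psi''$ is supported on $[1/2,3/2]$, and $\|\nabla H\|^2\le CH$. The first term of (5) therefore has Hessian norm at most $6\nu+C(\epsilon^2+H)/(\Delta+H)\le C$ almost everywhere. So $F$ is $\Lambda$-smooth.

*Step 2: Bounds from partial derivatives.* Let $D_v=\|\tilde\partial_{(r_v,c_v,\zeta_v)}F\|$. Fix $v$, put $D=D_v+D_{\bar v}$ (with $D_{\bar v}=0$ at the root), and drop the subscript $v$ where convenient.

If $\vartheta_v>0$, then $d_v>1/4$ and $\omega(c_v)>0$, so (6) gives $D_v\ge(30-27)/n$. The same holds for the parent. Therefore

$$\vartheta_v+\vartheta_{\bar v}>0\quad\Longrightarrow\quad D\ge3/n.\tag{10}$$

The $\zeta$-derivative gives $\|\nabla_\zeta\Gamma\|\le D+m(d)/n$. The argument of $\operatorname{cl}$ in $\pi_i$ is at least

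$$\min(u_i,\zeta_i)+(\zeta_i-1)/n=-\partial_{\zeta_i}\Gamma-1/n .$$

Hence $P_-\le2D+26/n$, and $m'(d)P_-\le12D+52d_+/n$.

By (10), the last term of (7) has size at most $C\delta D$. Since $|\chi'|\le1/2$, the bracket in (7) has size at most $CD/\delta$. For $d\le0$, that bracket equals $60d/n$. For $d>0$, it is at least $Bm'(d)P_++2(d-2)_++8d/n-12D$. In both cases,

$$Bm'(d)P_++(d-2)_++|d|/n\le D':=CD/\delta.\tag{11}$$

*Step 3: The PŁ inequality.* We bound each part of $f_v-\Gamma^*$ by $CnD'^2$.

- Strong concavity gives $0\le\Gamma^*-\Gamma\le\frac n2(D+4|d|/n)^2\le CnD'^2$.
- We have $BmP_-\le8|d|D+26d^2/n\le CnD'^2$.
- If $d\le3$, then $BmP_+=\frac12d_+Bm'P_+\le nD'^2$. If $d>3$, then $D'\ge1$ and $BmP_+\le CX\le CnD'^2$.
- We have $(d-2)_+^2\le D'^2$. Also, $E_v/n\le Cd^2/n+nD^2\le CnD'^2$ by (10) and (11).

Let $\bar\phi$ denote the right side of (9). We have $\sum_vR_v^2(D_v+D_{\bar v})^2\le12\sum_vR_v^2D_v^2\le12\|\nabla_yF\|^2$ and $\nabla_\tau F=(\xi-\tau)_+$. Summing over nodes gives

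$$|\bar\phi(x)-F(x,y)|\le Cn\delta^{-2}\|\nabla_yF(x,y)\|^2\le\frac1{2\mu}\|\nabla_yF(x,y)\|^2.\tag{12}$$

The function $F(x,\cdot)$ is smooth and bounded above, so its gradient tends to zero along any maximizing sequence. By (12), its supremum is $\bar\phi(x)$. This value is attained by choosing each $\zeta_v$ optimally, $\rho_v=A_v$ (so that $d_v=0$), and $\tau=\xi$. This proves (9) and Assumption 3.

Lastly, $\phi\ge0$, $\phi(0)=\Delta$, and $\phi(0)-F(0,0)\le780R_0^2/n\le\Delta$. ∎

#### The gradient estimator

A sample is $z=(U,Z)$, where $U$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable. For $0\le l\le J$, put

$$q_l=\min\Big\{1,\frac{C_q(J+1)R_l^2}{n^2\sigma^2}\Big\}.$$

The sample *hits* level $l$ if $U\le q_l$. Let $j(z)$ be the lowest level hit, or $J+1$ if there is none. All higher levels up to $J$ are then hit too.

A *table* assigns to each level $l\le J$ either a vacancy or an *occupant*. An occupant is a node of level $l$ with an integer *age* in $[0,n/4)$. Initially the root is the only occupant, with age zero. After each step with $\eta_k>0$, the table is updated as follows.

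1. An occupant's age increases by one if some sample in $I'_k$ hits its level.
2. An occupant $v$ of level $l$ with $t_v\ge M+2$ *finishes* and is replaced by $v_1$. If $l<J$ and level $l+1$ was vacant, $v_2$ occupies that level. New occupants have age zero.
3. Any other occupant whose age has reached $n/4$ *expires*, leaving a vacancy.

A finishing leaf is simply removed. This case does not arise within $N$ steps. A node is *watched* if it is an occupant or a child of an occupant.

The estimator equals $\nabla F$ with three modifications.

- **Masking.** For each occupant of level $l$ and each of its children, multiply the derivative in chain coordinate $\operatorname{prog}(c)+1$, if it exists, by $\mathbf 1\{U\le q_l\}/q_l$.
- **Noise on $\xi$.** Add $\frac\sigma3(Z,-Z)$ on the first pair of $\xi$ that equals $(0,0)$, if there is one.
- **Recording.** Append to $y$ coordinates indexed by triples $(i,\mathcal T,j)$, where $1\le i\le N$, $\mathcal T$ is a table and $0\le j\le J+1$. The objective does not depend on them. Let $i$ be the largest first index of a nonzero recording coordinate, or $0$ if there is none. If $i<N$, add $\frac\sigma3Z$ on coordinate $(i+1,\mathcal T(y),j(z))$.

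Here the current table $\mathcal T(y)$ is read from $y$ itself. If $i=0$, it is the initial table. Otherwise, choose a nonzero coordinate $(i,\mathcal T,j)$ with the smallest $j$, breaking ties in a fixed order. Apply rules 1–3 to $\mathcal T$, using the current values $t_v$ and treating the levels $l\ge j$ as hit.

Almost surely, no nonempty subset of $Z_1,\dots,Z_N$ sums to zero. On that event, $\mathcal T(y_k)$ follows rules 1–3 along every schedule. Thus $g$ is a function of $(x,y;z)$ alone, as Assumption 2 requires.

All three modifications are unbiased. By (6), a masked derivative of node $v$ has size at most $690R_v/n$ in the actual coordinates. For $C_q$ large, masking therefore contributes variance at most $\sigma^2/2$. The other two modifications contribute at most $\sigma^2/3$. Assumption 2 follows.

Let $N_l$ be the number of samples among $z_1,\dots,z_N$ that hit level $l$. From now on we also assume

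$$\sum_{l=0}^J\frac{N_l}{R_l^2}<\frac n{4R_0^2},\qquad\Big|\frac1{|I|}\sum_{i\in I}Z_i\Big|\ge\frac1{100N^3}\ \text{ for every interval }I\subset\{1,\dots,N\}.\tag{13}$$

The first condition fails with probability at most $0.01$, by (4) and Markov's inequality. So does the second, by a union bound over at most $N^2$ intervals. The rest of the proof is deterministic.

#### The trajectory

Fix any schedule. For an interval $I$ of steps, let $S(I)$ and $T(I)$ be its descent and ascent times, and put $S_k=\sum_{j<k}\alpha_j$.

We first analyze the trajectory obtained by replacing the first term of (5) with $\Delta+H-2\epsilon w$. We will show that this trajectory stays in the region $2\epsilon w\le(\Delta+H)/2$. The two gradients agree there, so by induction it is also the true trajectory. Along it, $w_k=2\epsilon S_k$.

**Lemma 4.** *Let scalars satisfy $u_{k+1}=u_k+\alpha_k(\mathsf p_k-\nu b'(u_k))$, with pushes $\mathsf p_k\ge0$.*

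1. *If $u_k\ge0$, then $u_j\ge u_k/2$ for all $j\ge k$.*
2. *Let $u_0=0$ and $\tilde u_k=\sum_{j<k}\alpha_j\mathsf p_j$. If the descent time since the first positive push is at most $X$, then $(1-\nu X)\tilde u_k\le u_k\le\tilde u_k$.*

**Proof.** The map $u\mapsto u-\alpha_k\nu b'(u)$ is nondecreasing and fixes zero and every power of two. None of these points can be crossed downward, which proves the first claim. The second follows by summing $0\le b'(u_j)\le u_j\le\tilde u_k$. ∎

The variables $\xi,\tau$ penalize long stretches of descent with little ascent. Let $C_g$ be a large absolute constant. Let $\bar k$ be the largest time, at most the length of the schedule, such that

$$S(I)\le C_g\lambda\,(1+T(I))\quad\text{for every interval }I\text{ of steps before }\bar k.\tag{14}$$

**Lemma 5.** *If the schedule continues beyond $\bar k$, some coordinate $\xi^*$ of $\xi$ is nonnegative at all times and satisfies $\xi^*\ge R_0S_k$ at every time $k>\bar k$.*

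**Proof.** An interval violating (14) and ending at step $\bar k$ splits into at most $1+8T(I)$ pieces, each of ascent time at most $1/4$. One piece has descent time at least $C_g\lambda/8$.

Within the first two units of that descent time, some step has $\alpha_k\ge1/N$. By (13), this step gives one coordinate $\xi^*$ of a zero pair a value of at least $\sigma/(300N^4)$. The pair was previously unused, because a used pair always retains a positive coordinate by Lemma 4. In particular, the corresponding coordinate $\tau^*$ is still zero.

For the rest of the piece, induction shows that $\xi^*$ is nondecreasing and $0\le\tau^*\le\xi^*/4$. Each step therefore multiplies $\xi^*$ by at least $1+\alpha_k(3/4-\nu)\ge e^{\alpha_k/4}$. By (4), $R_0\le\kappa^{3/2}\sigma$, so $\xi^*$ reaches $2NR_0$ when $C_g$ is large. Lemma 4 keeps it at least $NR_0\ge R_0S_k$ afterward. ∎

The next lemma shows that no schedule can switch off an occupant.

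**Lemma 6.** *Let $k\le\bar k$. If node $v$ has been an occupant for total descent time $S_v$ before time $k$, then $\sum_iu_{v,i}\ge S_v/C$ at time $k$.*

**Proof.** Three facts hold for all nodes.

- **(F1)** We always have $u_v\ge0$ and $\zeta_v=0$. Indeed, the push $-\partial_{u_v}f_v$ is nonnegative, and the $\zeta_v$-derivative vanishes when $u_v\ge0$ and $\zeta_v=0$.
- **(F2)** All variables of a non-root node $v$ remain zero until $t_{\bar v}$ exceeds $M$, because all their derivatives vanish.
- **(F3)** Once $t_v\ge M+2$, this remains true, because (8) is then nonnegative. Hence every occupant has $A_v=B_v=1$.

We prove the following statements for watched nodes by induction on time, up to $\bar k$.

- **(a)** $\operatorname{prog}(c_v)\le n/2$.
- **(b)** $0\le\rho_v\le1/4$.
- **(c)** The descent time since $B_v$ first became positive is at most $X$.
- **(d)** If $v$ is a child of an occupant, then $t_v<M$ at all times so far.

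They hold initially. Assume them through time $k<\bar k$. We prove them at time $k+1$ for the nodes watched at time $k$, in the roles they had at time $k$. This suffices, because any newly watched node has all its variables equal to zero, by (d) and (F2). All sums below run over steps up to $k$ during which the node is watched.

The induction hypothesis has these consequences for a watched node $v$.

- If $B_v>0$, then $d_v\in[3/4,1]$ and $m(d_v)\in[1/2,1]$.
- Occupants have $\vartheta=1$, so $\vartheta_v+\vartheta_{\bar v}\ge1$.
- We have $\pi_v=u_v$, and the push on $u_v$ is $B_vm(d_v)a(t_v)$. The second part of Lemma 4 applies to the accumulated push $\tilde u_v$.
- We have $-60\rho_v\le\beta_v\le C_1$, where $C_1$ does not depend on $K$.
- Since step sizes are at most $1/(C_\Lambda X)$, one step changes $t_v$ by at most $1/4$ and $\rho_v$ by at most $\delta^2$.

Moreover, the two children of an occupant have identical normalized variables. They start at zero, obey the same normalized equations, and receive the same mask. Their own children have all variables equal to zero.

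*Step 1: Motion on the track is forward.* We claim that, while $t_v<M$,

$$\tilde\partial_{t_v}F\ge\frac{B_vP_v}{4M}.\tag{15}$$

Inductively, $t_v$ has been nondecreasing. Let $t_v\in[i,i+1)$, with angle $\theta$. The vector $\tilde u$ is a nonnegative combination of vectors $\mathbf e(t')$ with $t'\le t_v$. Hence $\tilde u_{i+1}\cos\theta\le\tilde u_i\sin\theta$.

Considering $\theta\ge\pi/4$ and $\theta<\pi/4$ separately also gives $\tilde u_{i+1}\cos\theta\le\langle\tilde u,\mathbf e\rangle$. Since $0\le\theta'\le5/2$, Lemma 4 yields

$$\langle u,\mathbf e'\rangle=\theta'(u_{i+1}\cos\theta-u_i\sin\theta)\le\tfrac52\nu X\,\tilde u_{i+1}\cos\theta\le5\nu X\langle u,\mathbf e\rangle=\frac{\langle u,\mathbf e\rangle}{2M}.$$

As $\gamma'\ge1/M$, we obtain $-\langle u,a'\rangle\ge P_v/(2M)$. Now (8) gives (15). Summing it,

$$\sum_{j:\ t_v<M}\eta_jB_vP_v\le4M(M+1).\tag{16}$$

*Step 2: Motion beyond the track.* Let $v$ be an occupant with $t_v\in[M,M+2)$. The negative part of (8) is at most $C(t_v-M)$ on $[M,M+1]$, and at most $CX(t_v-M-1)$ on $[M+1,M+2]$. Hence $t_v$ never crosses $M$ or $M+1$ downward.

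Let $Y$ be the descent time since $t_v$ reached $M$. All that time, $u_{v,M}$ has received a push of at least $1/C$. Each entry of $u_{v_1}$ is at most $Y$. Thus $P_v\ge Y/C$ and $P_{v_1}\le2Y\le CP_v$. By (8),

$$\tilde\partial_{t_v}F\ge\tfrac12P_v-\frac{8C_1}n\mathbf 1\{t_v<M+1\}-5s'(t_v-M-1)P_{v_1}.\tag{17}$$

Using $s'\le6\sqrt s$ and Young's inequality, we get

$$\tilde\partial_{t_v}F\ge P_v/4-8C_1/n-CB_{v_1}P_{v_1}.$$

Set $C_2=128e^7C_1$. Once $P_v\ge C_2/n$ at some time with $t_v\ge M$, Lemma 4 keeps $P_v\ge64C_1/n$. From then on, $\tilde\partial_{t_v}F\ge P_v/8-CB_{v_1}P_{v_1}$. The net change of $t_v$ over these steps is at most $3$. Sum this inequality and apply (16) to $v_1$. Together with (16) for $v$ itself, this shows that every watched node satisfies

$$\sum_j\eta_j\,(B_vP_v-C_2/n)_+\le CM^2.\tag{18}$$

*Step 3: Proof of (d).* Suppose that $t_{v_1}$ reaches $M$ no later than the step at which its parent $v$ leaves the table. Let $k_i$ be the first time with $t_{v_1}\ge i$, and let $Y_i$ be the value of $Y$ at that time.

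The child's speed $\tilde\partial_{t_{v_1}}F$ is at most $CY$, so $Y_1\ge1/(CN)$. Also $Y_M\le N$. Fix a small absolute constant $\iota>0$. If $C_M$ is large, there must be an index $1\le i\le M-2$ with $Y_{i+2}\le(1+\iota)Y_i$.

Entries $i+1$ and $i+2$ of $u_{v_1}$ receive no push before time $k_i$. They are therefore at most $\iota Y_i$ up to time $k_{i+2}$. On the interval $I=[k_{i+1},k_{i+2})$, both $P_{v_1}$ and the child's speed are at most $C\iota Y_i$. The child travels at least $3/4$ during $I$, so $T(I)Y_i\ge1/(C\iota)$.

The child has already moved, so $t_v\ge M+1$ throughout $I$. By (17), the parent's speed is at least $Y_i/C-C\iota Y_i$. For $\iota$ small enough, the parent advances by more than $2$ during $I$. This is impossible, since it starts at or above $M+1$ and ends below $M+9/4$.

*Step 4: Proof of (b).* Fix $K\ge\max\{8,C_1+2C_2\}$. This is legitimate because $C_1$ and $C_2$ do not depend on $K$. By (7), a step changes $\rho_v$ by

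$$\eta_j\delta^2\Big[B_vm'(d_v)P_v+\frac{\beta_v-(\vartheta_v+\vartheta_{\bar v})W'(\rho_v)}n\Big].$$

For $\rho_v\le1/8$, this is at least $-\rho_v$. In every case its size is at most $\delta^2\le1/(8K)$. Hence $\rho_v$ stays nonnegative.

On the window $[\frac18+\frac1{4K},\frac18+\frac3{4K}]$, we have $W'\ge K$. There the increment is at most $2\eta_j\delta^2(B_vP_v-C_2/n)_+$. By (18) and the choice of $C_\delta$, these quantities sum to at most $1/(8K)$. An entry into the window from below overshoots its lower end by at most $1/(8K)$. Thus $\rho_v$ never passes the window, and $\rho_v\le1/4$.

*Step 5: Proof of (c).* Split the stay of an occupant $v$ into at most $2M+1$ intervals, according to whether $t_v\in[i/2,(i+1)/2)$ for some $i<2M$, or $t_v\ge M$. Steps 1 and 2 show that these sets of times are intervals.

Within one interval, $\langle a(t),a(t')\rangle\ge e^{-14}/\sqrt2$. After one unit of descent time in that interval, we therefore have $P_v\ge1/C$. Since $n\ge X$ is large, $P_v-C_2/n\ge1/(2C)$ for the remainder of the interval.

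By (18), these remainders have total ascent time at most $CM^2$. Applying (14) to each of them bounds the descent time of the whole stay by $C\lambda M^2\le X/2$. A node is watched only during its parent's stay and its own, so (c) follows.

*Step 6: Proof of (a).* By Lemma 2 and (6), one step raises $\operatorname{prog}(c_v)$ by at most one. Because of masking, it can do so only when the age of the relevant occupant increases. This happens at most $n/4$ times during the parent's stay and at most $n/4$ times during the node's own stay. The induction is complete.

Finally, the entries of the push on an occupant sum to at least $e^{-7}/2$. Apply the second part of Lemma 4 during its stay, and the first part afterward, to obtain the lemma. ∎

**Proof of Theorem 2.** Let $o_l$ be the number of expiries at level $l$. The ascent batches are disjoint, so $o_l\le4N_l/n$. By (13),

$$\sum_{l=0}^Jo_lR_l^{-2}<R_0^{-2}.$$

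In particular $o_0=0$, and level $0$ is always occupied.

Call an occupant of level $l$ *exposed* if $l=J$ or level $l+1$ is vacant. Every step has an exposed occupant. Let $\mathcal E$ be the set of nodes exposed at some step before $\bar k$.

Fix $l<J$. A node of $\mathcal E$ at level $l$ either expires, is still present at time $\bar k$, or finishes. If it finishes, it fills the vacancy at level $l+1$, since no other node can fill that vacancy during its stay. Level $l+1$ passes from vacant to occupied at most $1+o_{l+1}$ times. Hence $\mathcal E$ has at most $2+o_l+o_{l+1}$ nodes at level $l$. It has at most $N\le4^J$ nodes at level $J$. Therefore

$$\sum_{v\in\mathcal E}R_v^{-2}\le\frac1{R_0^2}+\frac8{3R_0^2}+5\sum_l\frac{o_l}{R_l^2}\le\frac9{R_0^2}.\tag{19}$$

Use Lemma 6 for $k\le\bar k$ and Lemma 5 for $k>\bar k$. At every iterate,

$$\frac w{2\epsilon}=S_k\le C\sum_{v\in\mathcal E}\sum_iu_{v,i}+\frac{\xi^*}{R_0},$$

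where the last term is omitted if the schedule ends at $\bar k$. The inequality between the two ends is linear in $x$, so it holds on the convex hull of the iterates. The inequalities $u\ge0$ and $\xi^*\ge0$ hold there too.

By Cauchy–Schwarz, (19), the bound $b(t)\ge t_+^2/C$, and the choice of $R_0$,

$$2\epsilon w\le\frac{C\epsilon^2}{R_0}\sqrt{\frac{MH}\nu}\le\sqrt{\Delta H}\le\frac{\Delta+H}2 .$$

Thus the analyzed trajectory is the true one. By (5) and (9), $\partial_wF=\partial_w\phi=-2\epsilon$ throughout its convex hull, for every $y$. Event (13) has probability at least $0.98$ and does not depend on the schedule. ∎

### A.3 Proofs in Section 4.4

**Proof of Corollary 1.** The condition on $\epsilon$ makes every term in the sample bound of Theorem 1 at most a constant times $N_*$. Running Algorithm 1 with accuracy $\epsilon/\sqrt C$ gives the upper bound.

If $1\le N\le N_*/(C_0\lambda_*^{25})$, then $\lambda\le\lambda_*$ and $L_1\Delta/\epsilon^2\ge\kappa\ge C_0\lambda^8$. Theorem 2 applies, so every rule with budget $N$ has $\mathbb E\|\nabla\phi(\hat x)\|^2\ge0.98\cdot4\epsilon^2>\epsilon^2$ on its instance. ∎
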